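\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{defi}{Definition}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{prop}[defi]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\deq}{\mathrel{\mathop:}=}
\newcommand{\ML}{\hat\theta}
\newcommand{\mix}{p^{\mathrm{mix}}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}
\DeclareMathOperator{\Tr}{Tr}

\title{The cost of Laplace's rule of succession\\ in generalized linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

A coin can be predicted almost optimally by adding one half to the counts
of heads and tails \cite{KT81}. Ollivier \cite{Oll15} found the analogue
of this rule for i.i.d.\ exponential families: average the maximum
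likelihood (ML) predictor with the sequential normalized maximum
likelihood (SNML) predictor \cite{RR08}, which plays the part of Laplace's
add-one rule. While the ML estimate stays in a compact set, this mixture
is within $O(1/t^2)$ of the Jeffreys Bayesian predictor at time $t$. With
$d$ parameters and $n$ observations, its regret is therefore the optimal
$\frac d2\ln n+O(1)$. To this accuracy, the mixture can be computed from
the ML estimate and the information matrix alone. A footnote in
\cite{Oll15} indicates that the ideas carry over to models, such as Markov
models, in which only the conditional law of each outcome lies in an
exponential family.

We determine how much can be achieved from these two statistics when the
outcome depends on a covariate. Consider a generalized linear model with
bounded outcomes, bounded covariates and $d\geq3$ parameters, on sequences
whose information matrix grows linearly and whose fitted natural
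parameters stay in $[-B,B]$. We prove (Theorem~\ref{thm:main}) that
\emph{no} function of the ML estimate, the observed information matrix and
the next covariate has worst-case regret asymptotic to $\frac d2\ln n$.
When $d\gg(1+B)^2$, the best possible coefficient of $\ln n$ is equivalent
to $\frac d2K$, where $K$ is the ratio between the largest and the smallest
variance of the outcome over $[-B,B]$. Ollivier's mixture attains this
value. For logistic regression $K=\cosh^2(B/2)$. So in high dimension the
mixture is exponentially worse than Bayesian prediction, and yet no rule
based on the same statistics does appreciably better.

Earlier lower bounds concern predictors that stay inside the model. In
exponential families these generally miss the rate $\frac d2\ln n$
\cite{GK10,KGR10}, and in logistic regression they cannot combine
logarithmic regret with a polynomial dependence on the norm of the
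parameter \cite{HKL14}. Bayesian mixtures avoid both problems
\cite{KN04,FKL18}. Cheaper ways of leaving the model also work in several
settings. Flattening and SNML recover the optimal rate in i.i.d.\
exponential families \cite{KGR10,KG11}, and a regularized SNML has excess
risk polynomial in the parameter norm for logistic regression on i.i.d.\
data \cite{MG22}. Our bound is for individual sequences. It applies to
flattening, to SNML and to the Gaussian approximation of the posterior,
because it restricts only what the predictor knows about the past. That
finitely many derivatives of the logistic likelihood do not determine the
\emph{exact} update of the estimator was shown in \cite{Alv26}. For
regret, we find that two derivatives are too few, whereas three are
enough.

\paragraph{Notation and statement.}
Let $\nu$ be a probability measure on $[0,1]$ that is not a point mass.
Outcomes $y$ lie in the support of $\nu$, and their densities are taken
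with respect to $\nu$. Set $\psi(\xi)\deq\ln\int e^{\xi y}\,\nu(\mathrm dy)$,
and let $m\deq\psi'$ and $v\deq\psi''$ be the mean and variance functions.
Given a covariate $z\in\R^d$, the model is
\begin{equation}
p_\theta(y|z)\deq\exp\bigl(y\,\theta\cdot z-\psi(\theta\cdot z)\bigr),
\qquad\theta\in\R^d.
\end{equation}
Logistic regression is the case where $\nu$ is uniform on $\{0,1\}$, and
then $v(\xi)=1/(4\cosh^2(\xi/2))$.\footnote{To view the model as a Markov
model, take $x_t=(y_t,z_{t+1})$ as the state and give $z_{t+1}$ a fixed
law that does not involve $\theta$.}

After observations $(z_s,y_s)_{s\leq t}$, the log-likelihood and its
negative Hessian are
\begin{equation}
\Lambda_t(\theta)\deq\sum_{s\leq t}\ln p_\theta(y_s|z_s),\qquad
H_t(\theta)\deq\sum_{s\leq t}v(\theta\cdot z_s)\,z_sz_s^\top.
\end{equation}
Let $\ML_t$ maximize $\Lambda_t(\cdot)$, and abbreviate
$\Lambda_t\deq\Lambda_t(\ML_t)$ and $H_t\deq H_t(\ML_t)$.

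A predictor $q$ gives a density $q_t$ for $y_{t+1}$, knowing the first $t$
observations and $z_{t+1}$. Let $\ML_t^{+y}$ be the ML estimate after
appending $(z_{t+1},y)$. The mixture of \cite{Oll15} with weight
$w(\theta)>0$ is
\begin{equation}
p^w_t(y)\deq\frac12\,p_{\ML_t}(y|z_{t+1})
+\frac1{2Z}\,w(\ML_t^{+y})\,p_{\ML_t^{+y}}(y|z_{t+1}),
\end{equation}
where $Z$ makes the total mass equal to $1$. We write $\mix$ for the
add-one-half rule $w=1$.

Fix $B>0$. Given $\lambda>0$ and $t_0\geq6/\lambda$, call a sequence of
length $n\geq t_0$ \emph{$(\lambda,t_0)$-regular} if, for all $s\leq n$ and
$t_0\leq t\leq n$, the estimate $\ML_t$ exists and
\begin{equation}
|z_s|\leq1,\qquad H_t\succeq\lambda tI,\qquad|\ML_t\cdot z_s|\leq B.
\end{equation}
The regret of $q$ on this sequence, with the first $t_0$ observations
given for free, is
\begin{equation}
R_n\deq\Lambda_n-\Lambda_{t_0}-\sum_{t=t_0}^{n-1}\ln q_t(y_{t+1}).
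\end{equation}
Let $\bar R_n(q,\lambda,t_0)$ be the supremum of the regret over
$(\lambda,t_0)$-regular sequences of length at most $n$. The \emph{regret
coefficient} of $q$ is
\begin{equation}
\kappa(q)\deq\sup_{\lambda,t_0}\ \limsup_{n\to\infty}
\frac{\bar R_n(q,\lambda,t_0)}{\ln n}.
\end{equation}
A Bayesian predictor whose prior has a continuous positive density
satisfies $\kappa\leq d/2$, as one sees by restricting the integral over
$\theta$ to a ball of radius $n^{-1/2}$ around $\ML_n$.

\begin{defi}
A predictor $q$ is \emph{quadratic} if there are probability densities
$Q_t(\cdot\,|\Lambda,\theta,H,z)$, jointly measurable in all their
arguments, such that
\begin{equation}
\ln q_t(y_{t+1})=\ln Q_t(y_{t+1}|\Lambda_t,\ML_t,H_t,z_{t+1})+o(1/t)
\end{equation}
uniformly over $(\lambda,t_0)$-regular sequences, for each $\lambda$ and
$t_0$.
\end{defi}

Such a predictor sees the past through the second-order Taylor polynomial
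of the log-likelihood at its maximum. The maps $Q_t$ need not be
continuous, invariant in any way, or close to the ML predictor.

\begin{thm}
\label{thm:main}
Let $d\geq3$ and $B>0$, and set $K\deq\max_{[-B,B]}v\,/\min_{[-B,B]}v$.
Let $\kappa^*$ be the infimum of $\kappa(q)$ over all quadratic
predictors. Then $\kappa^*>d/2$, the predictor $\mix$ is quadratic, and
\begin{equation}
\label{eq:sharp}
\left(1-\frac{8B+2}{\sqrt d}\right)\frac d2\,K
\ \leq\ \kappa^*\ \leq\ \kappa(\mix)\ \leq\ \frac d2\,K.
\end{equation}
For logistic regression, $K=\cosh^2(B/2)$, and moreover
\begin{equation}
\label{eq:fixed}
\frac18\left(1+\frac B{d-2}\right)^{(d-2)/2}
\ \leq\ \kappa^*\ \leq\ \kappa(\mix)\ \leq\
\frac d2\,e^d\left(1+\frac{4B}d\right)^d.
\end{equation}
The lower bounds still hold if one only allows regular sequences with
$|\ML_t|\leq5B$ for all $t\geq t_0$.
\end{thm}

For example, if the fitted probabilities of a high-dimensional logistic
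regression may range from $1\%$ to $99\%$, the best quadratic predictor has
about $25$ times the worst-case regret of a Bayesian one. By
\eqref{eq:fixed}, $\kappa^*$ grows polynomially with $B$ in each fixed
dimension, and is at least $2^{B/2}/8$ as soon as $d\geq B+2$.

The obstruction does not come from the size of the summary. The logistic
regression algorithm of \cite{JGR20} also keeps one vector and one matrix
and adds fictitious observations, and its regret against $|\theta|\leq B$
is $O(dB\ln(Bn))$ for $B\geq1$. But its matrix is accumulated along its own
past predictions, and so differs from $H_t$.

\paragraph{Regularity assumptions.}
Since outcomes lie in $[0,1]$, we have $|v'|\leq v\leq1/4$, so $\ln v$ is
$1$-Lipschitz, and every derivative of $\psi$ is bounded. On a regular
sequence $\lambda|\ML_t|^2\leq\ML_t^\top H_t\ML_t/t\leq B^2/4$. Thus the ML
estimate stays in a compact set, as in the ineccsi condition
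\cite{Gru07} used in \cite{Oll15}.

The theorem is asymptotic in $n$. The $\lambda$ and $t_0$ used in the lower
bound do not depend on the predictor, but $\lambda$ is small and $t_0$ is
large. We prove no lower bound for $d\leq2$, and \eqref{eq:fixed} leaves
open the exact power of $B$ in fixed dimension.

\paragraph{Computing the regret of the mixture.}
We start with the upper bounds; all proofs are given at the end. The
expansions of \cite[Propositions 2 and 3]{Oll15} take the following form
here.

\begin{prop}
\label{prop:step}
Assume that $\ML_t$ exists, that $H_t\succeq\lambda tI$ with
$t\geq6/\lambda$, and that all covariates have norm at most $1$. Write
$(z,y)$ for observation $t+1$, and
\[
r\deq y-m(\ML_t\cdot z),\qquad v_t\deq v(\ML_t\cdot z),\qquad
\ell_t\deq z^\top H_t^{-1}z.
\]
Then $\ML_{t+1}$ exists and, uniformly in the data,
\begin{align}
\ML_{t+1}-\ML_t&=rH_t^{-1}z+O(t^{-2}),\label{eq:theta}\\
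\Lambda_{t+1}-\Lambda_t&=\ln p_{\ML_t}(y|z)+\tfrac12\ell_tr^2+O(t^{-2}).
\label{eq:Lambda}
\end{align}
If the first two derivatives of $\ln w$ are $O(1)$ within distance $1$ of
$\ML_t$, then
\begin{equation}
\label{eq:mix}
\ln\frac{p_t^w(y)}{p_{\ML_t}(y|z)}=\tfrac12\ell_t(r^2-v_t)
+\tfrac12r\,z^\top H_t^{-1}\partial_\theta\ln w(\ML_t)+O(t^{-2}).
\end{equation}
\end{prop}

Dropping the remainder in \eqref{eq:mix} and renormalizing shows that
$p^w$ is quadratic for every fixed smooth weight $w$. By
\eqref{eq:theta} and \eqref{eq:Lambda}, so are SNML itself and the variant
that normalizes $e^{\Lambda_{t+1}}$. Further examples are the ML
predictor, its flattened version proportional to
$p_{\ML_t}(y|z)(1+\ell_tr^2/2)$, and the average of $p_\theta(y|z)$ under the
Gaussian distribution $\mathcal N(\ML_t,H_t^{-1})$.

Subtracting \eqref{eq:mix} from \eqref{eq:Lambda}, the regret of $p^w$
increases at each step by
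\begin{equation}
\label{eq:increment}
\tfrac12v_t\ell_t-\tfrac12\,\partial_\theta\ln w(\ML_t)\cdot(\ML_{t+1}-\ML_t)
+O(t^{-2}).
\end{equation}
In an i.i.d.\ exponential family, the term corresponding to $v_t\ell_t$ is
exactly $d/t$. With covariates it can be much larger, because past
observations may carry little information at the current value of
$\theta$.

\begin{prop}
\label{prop:upper}
For all $d\geq1$ and $B>0$,
$\kappa(\mix)\leq\frac d2\min\{K,\ e^d(1+4B/d)^d\}$.
\end{prop}

\paragraph{Computing the lower bound.}
If $y_{t+1}$ is drawn from the ML predictor, then by \eqref{eq:Lambda}
every predictor has expected regret at least about $\frac12v_t\ell_t$ at
that step. To keep this large, we must keep moving $\ML_t$ to places where
most past observations are uninformative. This requires biased outcomes,
and a predictor that detects the bias could gain far more than $\ln n$. The
next proposition shows how to hide it.

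Fix once and for all a random $d\times d$ matrix $M$ with Lebesgue density
$f^2$, where $f\geq0$ is a smooth function of $MM^\top$ that vanishes unless
all singular values of $M$ lie in $[0.9,1.1]$. Replacing every covariate
$z$ by $Mz$ changes $(\Lambda_t,\ML_t,H_t)$ into
$(\Lambda_t,M^{-\top}\ML_t,MH_tM^\top)$.

\begin{prop}
\label{prop:hide}
Let $H$ be positive definite, and let $\theta,\zeta\in\R^d$ and $h,\eta>0$
satisfy
\[
\theta\cdot\zeta=0,\qquad|hH^{-1}\zeta-\zeta|\leq\eta|\zeta|.
\]
Independently of $M$, draw a uniform sign $\sigma$, then an outcome $y$
with density $1+\sigma(y-m(0))$. For every measurable family of densities
$Q$,
\begin{equation}
\E\ln Q\bigl(y\,\big|\,M^{-\top}\theta,\ MHM^\top,\ \sigma M\zeta\bigr)\leq C\eta^2,
\end{equation}
where $C$ depends only on $f$.
\end{prop}

The observation $(\sigma\zeta,y)$ moves the ML estimate by about
$v(0)H^{-1}\zeta$ on average. So the estimate can be moved unnoticed along
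any approximate eigenvector of $H$ orthogonal to $\theta$. We will keep
$H_t$ nearly scalar on a subspace of dimension $k$ and rotate $\ML_t$
within that subspace. The excess regret is collected in the other $d-k$
directions.

\begin{prop}
\label{prop:lower}
Let $2\leq k<d$. Let $\mathcal C$ be either the unit sphere of $\R^k$ or its
intersection with the nonnegative orthant, and let $\mu$ be a probability
measure on $\mathcal C$. Let $\xi_0,\xi_1\in\R$ be such that
\[
\xi(u,u')\deq\xi_1+(\xi_0-\xi_1)\,u\cdot u'
\]
lies in $[-B,B]$ for all $u,u'\in\mathcal C$, and set
$\bar v\deq\iint v(\xi(u,u'))\,\mu(\mathrm du)\,\mu(\mathrm du')$. Then every
quadratic predictor satisfies
\begin{equation}
\label{eq:lower}
\kappa(q)\geq\frac k2+\frac{d-k}2\,\frac{v(\xi_0)}{\bar v},
\end{equation}
even if only regular sequences with $|\ML_t|\leq5B$ for $t\geq t_0$ are
allowed.
\end{prop}

For large $k$, two independent samples from a well-spread $\mu$ are nearly
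orthogonal, so that $\bar v\approx v(\xi_1)$. This produces the ratio $K$.
A similar use of nearly orthogonal vectors is familiar from lower bounds
on the eluder dimension of generalized linear models (see \cite{BAR26}),
and averaging over a group of transformations is a classical device in
minimax theory.

\paragraph{Intrinsic viewpoint.}
In \cite{Oll15}, the shift from the ML estimate to the center of the
Bayesian posterior is described by a vector field $V$, built from the
gradient of the log-determinant of the observed information. For i.i.d.\
exponential families, its value at the ML estimate is a function of that
estimate. With covariates it depends on the data through the third
derivatives of $\Lambda_t$. These are exactly what a quadratic predictor
lacks, as the following reformulation of
\cite[Propositions 3 and 4]{Oll15} shows.

\begin{prop}
\label{prop:third}
Use at time $t$ the data-dependent weight $w_t(\theta)\deq1/\det H_t(\theta)$.
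The resulting mixture has regret $\frac d2\ln n+O(1)$, uniformly over
$(\lambda,t_0)$-regular sequences of length $n$.
\end{prop}

So the method of \cite{Oll15} does extend to covariates, if the weight is
recomputed from the data. By \eqref{eq:mix}, this amounts to knowing $d$
more numbers, namely $\partial_\theta\ln\det H_t(\ML_t)$.
Theorem~\ref{thm:main} says that in high dimension these $d$ numbers are
worth a factor $K$ in regret.

\paragraph{Proofs.}
The norm $\|\cdot\|$ of a matrix is its Frobenius norm.

\begin{proof}[Proof of Proposition~\ref{prop:step}]
The concave function $\Lambda_{t+1}(\cdot)$ has gradient $rz$ at $\ML_t$, and
$|rz|\leq1$. As $\ln v$ is $1$-Lipschitz, its Hessian is at most
$-(\lambda t/e)I$ on the unit ball around $\ML_t$. It therefore attains its
maximum within distance $2e/(\lambda t)<1$ of $\ML_t$. On this smaller ball
its Hessian is $-H_t+O(1)$, and Taylor's formula gives \eqref{eq:theta} and
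\eqref{eq:Lambda}. By \eqref{eq:theta},
\[
\frac{w(\ML_t^{+y})\,p_{\ML_t^{+y}}(y|z)}{w(\ML_t)\,p_{\ML_t}(y|z)}
=1+\ell_tr^2+r\,z^\top H_t^{-1}\partial_\theta\ln w(\ML_t)+O(t^{-2}).
\]
Under $p_{\ML_t}(\cdot|z)$, the residual $r$ has mean $0$ and variance $v_t$.
Hence $Z=w(\ML_t)(1+\ell_tv_t+O(t^{-2}))$, and \eqref{eq:mix} follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Fix a regular sequence of length $n$ and set
\[
\rho_t(\theta)\deq v(\theta\cdot z_{t+1})\,z_{t+1}^\top H_t(\theta)^{-1}z_{t+1},
\qquad|\theta|_*\deq\max_{s\leq n}|\theta\cdot z_s|.
\]
By \eqref{eq:increment}, $R_n=\frac12\sum_t\rho_t(\ML_t)+O(1)$. For a fixed
$\theta$ with $|\theta|_*\leq B$ we have $H_t(\theta)\succeq e^{-2B}\lambda tI$, so
$\rho_t(\theta)=O(1/t)$. The usual determinant argument \cite{AW01} gives
\begin{equation}
\label{eq:det}
\sum_{t=t_0}^{n-1}\rho_t(\theta)=\sum_{t=t_0}^{n-1}\ln(1+\rho_t(\theta))+O(1)
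=\ln\frac{\det H_n(\theta)}{\det H_{t_0}(\theta)}+O(1)=d\ln n+O(1).
\end{equation}
The first bound follows since $\rho_t(\ML_t)\leq K\rho_t(0)$.

For the second, $|\cdot|_*$ is a norm on $\R^d$, so its ball of radius $B$
has a $(d/2)$-net with at most $(1+4B/d)^d$ points. If
$|\ML_t-\theta|_*\leq d/2$, then $\rho_t(\ML_t)\leq e^d\rho_t(\theta)$. It
remains to sum \eqref{eq:det} over the net.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hide}]
If $\zeta=0$, then $y$ has law $\nu$ and is independent of the other
arguments of $Q$, so the expectation is at most $0$. Otherwise let
$\zeta'\deq hH^{-1}\zeta$, and consider the reflections
\[
F\deq I-2\,\frac{\zeta\zeta'^\top}{\zeta\cdot\zeta'},\qquad
F_0\deq I-2\,\frac{\zeta\zeta^\top}{|\zeta|^2}.
\]
Direct computation gives
\[
F^2=I,\qquad F\zeta=-\zeta,\qquad F^\top\theta=\theta,\qquad FHF^\top=H.
\]
So the pairs $(M,\sigma=1)$ and $(MF,\sigma=-1)$ give $Q$ the same
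arguments. Let $Q_M$ be the density it returns on them. The change of
variable $M\mapsto MF$ preserves Lebesgue measure. Making it in the term
$\sigma=-1$, and writing $\tilde f(M)\deq f(MF)$ and $\chi(y)\deq y-m(0)$,
the expectation becomes
\[
\int\frac{f^2+\tilde f^2}2\left(\int(1+\beta\chi)\ln Q_M\dd\nu\right)\mathrm dM,
\qquad\beta\deq\frac{f^2-\tilde f^2}{f^2+\tilde f^2}.
\]
By Gibbs' inequality and $\ln(1+x)\leq x$, the inner integral is at most
\[
\int(1+\beta\chi)\ln(1+\beta\chi)\dd\nu\leq\beta^2v(0)\leq\beta^2.
\]
Since $(f+\tilde f)^2\leq2(f^2+\tilde f^2)$, the expectation is at most
$\int(f-\tilde f)^2\dd M$.

This integral is at most $2$, which settles the case $\eta>1/2$. If
$\eta\leq1/2$, then $\|F-F_0\|=O(\eta)$. As $F_0$ is orthogonal,
$f(M)=f(MF_0)$. So $f-\tilde f$ is $O(\eta)$ and is supported in a fixed
bounded set, and the integral is $O(\eta^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
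The right-hand side of \eqref{eq:lower} is continuous in $(\xi_0,\xi_1)$ and
weakly continuous in $\mu$. Shrinking $(\xi_0,\xi_1)$ slightly, we may assume
$\max_{\mathcal C\times\mathcal C}|\xi|<B$; in particular
$|\xi_0|,|\xi_1|<B$. We may also assume that $\mu$ is the law of $\gamma(s)$,
with $s$ uniform in $[0,1]$, for a smooth $1$-periodic map
$\gamma\colon\R\to\mathcal C$. Indeed, $\mu$ can be approximated by finitely
supported measures, and these by maps that rest at each atom for a time
proportional to its mass and travel quickly between atoms along arcs of
great circles.

Fix $\eps>0$, small in terms of $B$ and $B-\max|\xi|$. We build a random
sequence that depends neither on the predictor nor on $M$. It uses four
large constants $c,b,N,j_0$, chosen in this order, with $N$ and $j_0$
integers. Unless stated otherwise, the constants in $O(\cdot)$ in Steps 1
to 4 may depend on everything except $j_0$.

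\step{Step 1: the target trajectory.}
Split $\R^d=U\oplus W$ orthogonally, with $W=\R^k$. Let $P$ be the
orthogonal projection onto $W$ and let $e_0\in U$ be a unit vector. Choose a
basis $a_1,\ldots,a_{d-k}$ of $U$ with $|3Ba_l-\xi_1e_0|\leq\eps$ for all $l$.
The matrix $S\deq\sum_la_la_l^\top$ is positive definite on $U$. Set
\[
u(\tau)\deq\gamma(\tau/\eps),\qquad
A(\tau)\deq\dot u(\tau)u(\tau)^\top-u(\tau)\dot u(\tau)^\top.
\]
The matrix $A$ is antisymmetric, vanishes on $U$, has range in $W$, and
satisfies $Au=\dot u$. For $j\geq j_0$, let $u_j$ and $A_j$ be the values at
$\tau=\ln(j/j_0)$. The ML estimate will follow the points
\begin{equation}
\label{eq:target}
\theta^*_j\deq3B(e_0+u_j),\qquad\text{which satisfy}\qquad
\theta^*_{j+1}=\theta_j^*+\tfrac1jA_j\theta^*_j+O(j^{-2}).
\end{equation}

\step{Step 2: the sequence.}
First we build a block of observations with covariates of norm at most
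$1/5$, whose ML estimate is $\theta^*\deq3B(e_0+\gamma(0))$ and whose
information matrix at $\theta^*$ is a positive multiple of $I$. Let
$g_1,\ldots,g_d$ be an orthonormal basis with $g_1=\theta^*/|\theta^*|$, and
let $y_-<y_+$ be the extreme points of the support of $\nu$. The function
$m$ is continuous and strictly increasing with values in $(y_-,y_+)$. So for
some $\alpha\in(0,1/5]$, the number $m(\alpha|\theta^*|)$ is a rational
convex combination of $y_-$ and $y_+$. Take copies of the covariate
$\alpha g_1$ with outcomes $y_\pm$ in these proportions. At $\theta^*$ they
contribute zero gradient, and information $c_0g_1g_1^\top$ for some $c_0>0$.
For each $l\geq2$, add $n_1$ pairs $(\alpha'g_l,y_+)$, $(-\alpha'g_l,y_+)$,
where $2n_1v(0)\alpha'^2=c_0$ and $n_1$ is large enough that
$\alpha'\leq1/5$. These contribute zero gradient and information
$c_0g_lg_l^\top$. Let $n_0$ be the length of the block. The sequence begins
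with $j_0$ copies of it, and $t_0\deq n_0j_0$.

For a symmetric matrix $X$, define
\[
\Pi X\deq X-(I-P)X(I-P)-\tfrac1k\Tr(PX)\,P.
\]
This is an orthogonal projection which annihilates $I$, $S$ and $P$.
Matrices in its range have a zero $U\times U$ block and a traceless
$W\times W$ block. Set
\begin{equation}
\label{eq:c}
c\deq d+5B+3+5B(n_0+d+1)\sup_\tau\|A(\tau)\|.
\end{equation}
Choose $b\geq(c+d+1)/\eps$ so large that $G\deq\eps S+bP$ satisfies
$G-cE\succeq G/2$ for all $E$ in the range of $\Pi$ with $\|E\|\leq1$. This
is possible because $|x^\top Ex|\leq2|x_U||x_W|+|x_W|^2$ for such $E$, where
$x_U,x_W$ are the components of $x$.

The rest of the sequence consists of rounds $j=j_0,j_0+1,\ldots$ Let
$\theta_{[j]}$ and $H_{[j]}$ be the values of $\ML_t$ and $H_t$ at the start
of round $j$, and set
\[
h_j\deq\tfrac1k\Tr(PH_{[j]}),\qquad D_j\deq\Pi H_{[j]},\qquad
G_j\deq G-c\,D_j/\|D_j\|,
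\]
with $G_j\deq G$ if $D_j=0$. Initially $\theta_{[j_0]}=\theta^*_{j_0}$ and
$D_{j_0}=0$. The sequence stops at the start of round $T$, the first $j$ for
which
\[
|\theta_{[j]}-\theta^*_j|>\eps\qquad\text{or}\qquad\|D_j\|>j^{1/4}.
\]
Each round $j<T$ has three kinds of steps.
\begin{itemize}
\item \emph{Probes.} Present the $d-k$ covariates
$a_l+\frac{\xi_0-\xi_1}{3B}u_j$. Draw each outcome from the current ML
predictor.
\item \emph{Balancing steps.} Present $N$ times each column of
$\bigl(G_j/(Nv(0))\bigr)^{1/2}$. Draw each outcome from the current ML
predictor. These covariates satisfy $v(0)\sum zz^\top=G_j$.
\item \emph{Steering steps.} Repeat the following $N$ times. With $\ML_t$
the current ML estimate, set
\[
\zeta_t\deq\frac{h_j}{Nv(0)j}\,A_j\ML_t.
\]
Present $\sigma\zeta_t$ with a fresh uniform sign $\sigma$, and draw the
outcome with density $1+\sigma(y-m(0))$. Note that $\zeta_t\in W$ and
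$\zeta_t\cdot\ML_t=0$.
\end{itemize}

\step{Step 3: the sequence is regular.}
We claim that if $N$, and then $j_0$, are large enough, the following
statements hold surely. At every time $t$ of a round $j<T$, its end
included,
\begin{equation}
\label{eq:inv}
|\ML_t-\theta_j^*|\leq2\eps,\qquad H_t\succeq2\lambda tI,
\end{equation}
with $\lambda>0$ independent of $j_0$. The balancing and steering
covariates of each round satisfy
\begin{equation}
\label{eq:small}
5B|z|\leq\eps,\qquad\sum_{\text{balancing, steering}}|z|^3\leq1,\qquad
\sum_{\text{steering}}|z|^2\leq1.
\end{equation}

We argue by induction on time. For small $\eps$, the first bound in
\eqref{eq:inv} gives $|\ML_t|\leq4.5B$, and probes have norm at most
$\sqrt5/3+\eps/(3B)\leq0.8$. By \eqref{eq:small} for earlier rounds,
\[
h_j\leq\sum_s|z_s|^2\leq\bigl(n_0+d+1+\Tr G/v(0)\bigr)j,
\]
the sum being over the observations before round $j$. So steering
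covariates have norm $O(1/N)$ and balancing covariates have norm
$O(N^{-1/2})$, with constants independent of $N$ and $j_0$. This gives
\eqref{eq:small} for large $N$.

If $z$ is a probe of any round $i$, past or future, the first bound in
\eqref{eq:inv} gives
\begin{equation}
\label{eq:probe}
|\ML_t\cdot z-\xi(u_j,u_i)|\leq3\eps.
\end{equation}
All other covariates have norm at most $1/5$. Hence $|\ML_t\cdot z|\leq B$
for all covariates. Since $G_i\succeq G/2$, each initial block and each
completed round contributes at least a fixed positive multiple of $I$ to
$H_t$. There are $j$ of these, and $j\leq t=O(j)$, which gives the second
bound in \eqref{eq:inv}. For large $j_0$ we have $t_0\geq6/\lambda$.
Proposition~\ref{prop:step} then shows that the next estimate exists and
that, throughout round $j$,
\begin{equation}
\label{eq:within}
\ML_t=\theta_{[j]}+O(1/j),\qquad H_t=H_{[j]}+O(1).
\end{equation}
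As $|\theta_{[j]}-\theta_j^*|\leq\eps$, this closes the induction for large
$j_0$.

After every covariate is multiplied by $M$, the sequence is therefore
$(\lambda,t_0)$-regular, and its ML estimates have norm at most $5B$.

\step{Step 4: the sequence is unlikely to stop.}
Let $j<T$. Since $\zeta_t\in W$, we have
$H_{[j]}\zeta_t=h_j\zeta_t+D_j\zeta_t$. With \eqref{eq:within} and
$\|D_j\|\leq j^{1/4}$, this gives
$|H_t\zeta_t-h_j\zeta_t|=O(j^{1/4})|\zeta_t|$, and so
\begin{equation}
\label{eq:eigen}
|h_jH_t^{-1}\zeta_t-\zeta_t|=O(j^{-3/4})\,|\zeta_t|.
\end{equation}
In \eqref{eq:theta}, the conditional mean of $rz$ is $0$ at probes and
balancing steps, and $v(0)\zeta_t$ at steering steps. Write $\E_j$ for the
expectation given everything before round $j$. By \eqref{eq:eigen} and
\eqref{eq:within},
\begin{equation}
\label{eq:drift}
\E_j[\theta_{[j+1]}-\theta_{[j]}]=\tfrac1jA_j\theta_{[j]}+O(j^{-7/4}).
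\end{equation}
Comparing with \eqref{eq:target}, the error
$\delta_j\deq\theta_{[j]}-\theta^*_j$ satisfies
\[
\delta_{j+1}=e^{A_j/j}\delta_j+\Delta_j+O(j^{-7/4}),\qquad
\E_j\Delta_j=0,\qquad|\Delta_j|=O(1/j).
\]
The matrices $e^{A_j/j}$ are deterministic and orthogonal. Multiplying by
the inverse of their product, we see that for $j\leq T$ the norm
$|\delta_j|$ is at most $O(j_0^{-3/4})$ plus the norm of a martingale with
second moment $O(1/j_0)$. By Doob's inequality, the probability of stopping
because $|\delta_j|>\eps$ tends to $0$ as $j_0\to\infty$.

We turn to $D_j$. The matrix $\E_j[H_{[j+1]}-H_{[j]}]-G_j$ is the sum of
three contributions.
\begin{itemize}
\item The probes and steering steps of round $j$ contribute at most $d+1$
in norm.
\item The information in its balancing steps differs from $G_j$ by at most
$5B\sum|z|^3\leq5B$, since $|v'|\leq1$.
\item The information in the earlier observations changes by
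\[
\sum_sv'(\theta_{[j]}\cdot z_s)\,
\bigl(z_s\cdot(\theta_{[j+1]}-\theta_{[j]})\bigr)\,z_sz_s^\top+O(1/j).
\]
Here $\sum_s|z_s|^3\leq(n_0+d+1)j$. By \eqref{eq:drift}, the mean of this
change has norm at most $5B(n_0+d+1)\sup\|A\|+O(j^{-3/4})$.
\end{itemize}
By \eqref{eq:c}, the total has norm at most $c-1$ for large $j_0$. As
$\langle D_j,\Pi G_j\rangle=-c\|D_j\|$, we obtain
\[
\E_j\langle D_j,D_{j+1}-D_j\rangle\leq-\|D_j\|.
\]

We conclude with a standard drift argument \cite{Haj82}. Let
$X_j\deq\|D_j\|$. By \eqref{eq:within}, $\|D_{j+1}-D_j\|\leq C_1$ for a
constant $C_1$, so $\E_j[X_{j+1}^2-X_j^2]\leq-2X_j+C_1^2$. Since
$X_{j+1}-X_j\leq(X_{j+1}^2-X_j^2)/(2X_j)$, we get
$\E_j[X_{j+1}-X_j]\leq-1/2$ whenever $X_j\geq C_1^2$. The increments being
bounded, there are $\eta\in(0,1)$ and $C_2$, independent of $j_0$, such that
\[
\E_j\,e^{\eta X_{j+1}}\leq(1-\eta/4)\,e^{\eta X_j}+C_2\qquad\text{on }\{j<T\}.
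\]
As $X_{j_0}=0$, it follows that $\E[e^{\eta X_j}\mathbf 1_{j\leq T}]=O(1)$.
The probability of stopping because $X_j>j^{1/4}$ is thus
$O\bigl(\sum_{j\geq j_0}e^{-\eta j^{1/4}}\bigr)$, which also tends to $0$. We
now fix $j_0$ so large that
\begin{equation}
\label{eq:survive}
\Pr(T=\infty)\geq1-\eps.
\end{equation}

\step{Step 5: the regret.}
Give the predictor the sequence with every covariate multiplied by $M$. We
keep writing $\ML_t$ and $H_t$ for the statistics of the original sequence.
We may replace $q_t$ by $Q_t$, since this changes the regret by $o(\ln n)$.
Consider a step of a round $j<T$, and condition on the past of the original
sequence, which is independent of $M$.

At a steering step, $\ML_t\cdot z=0$, so
$\Lambda_{t+1}-\Lambda_t\geq\ln p_{\ML_t}(y|z)=0$. The argument $\Lambda_t$ of
$Q_t$ is fixed by the conditioning. By Proposition~\ref{prop:hide} and
\eqref{eq:eigen}, the expected increment of the regret is at least
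$-O(j^{-3/2})$.

At any other step, the outcome has density $p_{\ML_t}(\cdot|z)$, even given
$M$. By \eqref{eq:Lambda} and Gibbs' inequality, the expected increment is
at least
\begin{equation}
\label{eq:gain}
\tfrac12\,v(\ML_t\cdot z)\,z^\top H_t^{-1}z-O(j^{-2}).
\end{equation}
Let $H_t^U$ and $H_t^W$ be the diagonal blocks of $H_t$. Restricting the
maximum in $z^\top H_t^{-1}z=\max_x(2x\cdot z-x^\top H_tx)$ to $U$ or to $W$
gives
\[
z^\top H_t^{-1}z\geq z_U^\top(H_t^U)^{-1}z_U,\qquad
z^\top H_t^{-1}z\geq z_W^\top(H_t^W)^{-1}z_W.
\]
We use the first inequality for probes and the second for balancing steps.
Below, $o(1)$ denotes deterministic quantities that tend to $0$ as
$j\to\infty$.

Let $\bar v(u)\deq\int v(\xi(u,u'))\,\mu(\mathrm du')$. By a Riemann sum
approximation,
\[
\frac1j\sum_{i=j_0}^jv(\xi(u_j,u_i))
=\int_0^\infty e^{-\tau}\,v\bigl(\xi(u_j,u(\ln(j/j_0)-\tau))\bigr)\dd\tau+o(1).
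\]
The factor multiplying $e^{-\tau}$ is nonnegative and $\eps$-periodic, with
mean $\bar v(u_j)$. So the integral is at most
$\eps(1-e^{-\eps})^{-1}\bar v(u_j)\leq e^\eps\bar v(u_j)$. By
\eqref{eq:probe}, the probes contribute at most
$j(e^{4\eps}\bar v(u_j)+o(1))S$ to $H_t^U$. The balancing steps contribute at
most $je^\eps\eps S$, the steering steps nothing, and the initial blocks
$o(j)$. Therefore
\[
H_t^U\preceq je^{4\eps}\bigl(\bar v(u_j)+\eps+o(1)\bigr)S.
\]
On $U$ we have $\sum_la_l^\top S^{-1}a_l=d-k$, and the probes of round $j$
have $v(\ML_t\cdot z)\geq e^{-3\eps}v(\xi_0)$ by \eqref{eq:probe}. So the main
terms of \eqref{eq:gain} for these probes add up to at least
\begin{equation}
\label{eq:gainU}
\frac{d-k}{2j}\,\frac{e^{-7\eps}\,v(\xi_0)}{\bar v(u_j)+\eps+o(1)}.
\end{equation}

Likewise, each round contributes at most
$\bigl(e^\eps(b+c)+d+1\bigr)P\preceq e^{2\eps}bP$ to $H_t^W$, so
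$H_t^W\preceq j(e^{2\eps}b+o(1))P$. The balancing covariates of round $j$
satisfy
\[
\sum v(\ML_t\cdot z)\,|z_W|^2\geq e^{-\eps}\Tr(PG_j)=e^{-\eps}kb.
\]
So their main terms add up to at least
\begin{equation}
\label{eq:gainW}
\frac k{2j}\bigl(e^{-3\eps}-o(1)\bigr).
\end{equation}

Cut the sequence at the start of round $\min(T,J)$, so that its length is
$O(J)$. The errors $O(j^{-3/2})$ are summable. By periodicity and Jensen's
inequality,
\[
\lim_{J\to\infty}\frac1{\ln J}\sum_{j=j_0}^{J-1}\frac1{j\,(\bar v(u_j)+\eps)}
=\int\frac{\mu(\mathrm du)}{\bar v(u)+\eps}\geq\frac1{\bar v+\eps}.
\]
By \eqref{eq:survive}, \eqref{eq:gainU} and \eqref{eq:gainW}, the expected
regret is at least
\[
(1-\eps)\,e^{-7\eps}\left(\frac k2+\frac{d-k}2\,\frac{v(\xi_0)}{\bar v+\eps}\right)
\ln J-o(\ln J).
\]
Every realization is $(\lambda,t_0)$-regular, so this also bounds the
worst-case regret from below. Letting $J\to\infty$ and then $\eps\to0$ proves
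\eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We saw after Proposition~\ref{prop:step} that $\mix$ is quadratic, and the
upper bounds are Proposition~\ref{prop:upper}. For the lower bounds we apply
Proposition~\ref{prop:lower} three times. In the first two applications,
$\xi_0$ maximizes and $\xi_1$ minimizes $v$ on $[-B,B]$, and $\mathcal C$ is
the nonnegative part of the sphere, so that $\xi(u,u')$ lies between
$\xi_1$ and $\xi_0$. Throughout, $u,u'$ are independent with law $\mu$.

The function $v$ is analytic and positive, and it is not constant since $m$
is bounded. So $K>1$. Taking $k=2$ and $\mu$ uniform on the two basis
vectors gives
\[
\kappa^*\geq1+\frac{d-2}2\,\frac{2K}{K+1}>\frac d2.
\]

For \eqref{eq:sharp} we may assume $8B+2<\sqrt d$. Let
$k_1\deq\lceil2B\rceil$, $k_2\deq\lceil\sqrt d\rceil$ and $k\deq k_1k_2$, so that
$2\leq k\leq(4B+2)\sqrt d<d$. Split the $k$ coordinates into $k_1$ groups of
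size $k_2$. Let $u$ have one nonzero entry, equal to $k_1^{-1/2}$, in each
group, at independent uniform positions. Then $k_1\,u\cdot u'$ is binomial
with parameters $k_1$ and $1/k_2$. As $\ln v$ is $1$-Lipschitz and
$e^x-1\leq2x$ on $[0,1]$,
\[
\frac{\bar v}{v(\xi_1)}\leq\E\,e^{2B\,u\cdot u'}
=\left(1+\frac{e^{2B/k_1}-1}{k_2}\right)^{k_1}\leq e^{4B/\sqrt d}.
\]
Hence
$\kappa^*\geq\frac{d-k}2Ke^{-4B/\sqrt d}\geq\frac d2K\bigl(1-(8B+2)/\sqrt d\bigr)$.

For \eqref{eq:fixed}, take $k=d-1$, $\mu$ uniform on the whole sphere,
$\xi_0=0$ and $\xi_1=B/2$. Then $\xi(u,u')=BX$, where $X\deq(1-u\cdot u')/2$
has the $\mathrm{Beta}(a,a)$ distribution with $a\deq(d-2)/2$. Let $\Gamma$ be
an independent Gamma variable of shape $2a$ and scale $1$, so that
$\Gamma X$ is Gamma of shape $a$. For logistic regression
$v(\xi)/v(0)\leq4e^{-\xi}$, and Jensen's inequality in $\Gamma$ gives
\[
\frac{\bar v}{v(0)}\leq4\,\E\,e^{-BX}\leq4\,\E\,e^{-B\Gamma X/(2a)}
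=4\left(1+\frac B{2a}\right)^{-a}.
\]
Substituting in \eqref{eq:lower} gives the result.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:third}]
Within distance $1$ of $\ML_t$ we have $H_t(\theta)\succeq(\lambda t/e)I$, and
the derivatives of $H_t(\theta)$ are $O(t)$. So the first two derivatives of
$\ln w_t$ are $O(1)$ there, and \eqref{eq:increment} applies. Moreover,
\begin{align*}
\ln\det H_{t+1}(\ML_{t+1})-\ln\det H_t(\ML_{t+1})&=v_t\ell_t+O(t^{-2}),\\
\ln\det H_t(\ML_{t+1})-\ln\det H_t(\ML_t)
&=-\partial_\theta\ln w_t(\ML_t)\cdot(\ML_{t+1}-\ML_t)+O(t^{-2}).
\end{align*}
The increments \eqref{eq:increment} therefore add up to
$\frac12\ln\det H_n+O(1)=\frac d2\ln n+O(1)$.
\end{proof}

\end{document}
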